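# No continuous, finitely evaluated merit function is exact for all smooth nonlinear programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a merit function exact on a problem if it attains its minimum and all its local minimizers are KKT points. We prove that no single merit function is exact on all smooth nonlinear programs, provided it is continuous in the point and the objective and is computed deterministically from finitely many evaluations. It may use multipliers and derivatives of every order, at any finite number of adaptively chosen points. Failure occurs already with two variables, one almost linear constraint, and a unique, nondegenerate local solution. Allowing a bounded number of adaptive changes of merit function does not help.

Two further results concern measures that use data at the current point only. A merit function that attains certain minima and has no infeasible traps for $G$-Lipschitz objectives forces $\Omega(\sqrt G)$ linearized steps on the unit circle, for some linear objective of norm one and some starting point. Finally, fix the barrier parameter and allow at least two degrees of freedom. Then the only continuous finite-order optimality measures that are always exact on the quasi-central path are the strictly increasing functions of the barrier objective.

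**Key words.** merit function – exact penalty – filter – interior-point methods – lower bounds

## 1. Introduction

This paper asks whether Newton-type methods for nonlinear programming can be globalized by one merit function, fixed once and for all. In unconstrained minimization the objective itself does the job. With constraints, the known candidates are of two kinds.

The first kind contains a parameter that must exceed a problem-dependent threshold. Examples are the nonsmooth penalty functions [12], the differentiable exact penalty functions [5, 7], and the function of Huyer and Neumaier [13]. Choosing the parameter is a long-standing difficulty [2], and resetting it from local information can produce cycles [3]. The second kind measures the residual of the optimality conditions [6]. It needs no parameter, but it can have spurious minimizers where the primal-dual Jacobian is singular.

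Fletcher and Leyffer [8] introduced the filter to avoid this choice; see also [9, 22]. Ulbrich, Ulbrich, and Vicente [19] brought it to primal-dual interior-point methods, motivated by the apparent lack of an ideal merit function. Their filter measures optimality by a residual, and their analysis assumes a uniformly bounded inverse of the primal-dual Jacobian. They asked for better optimality measures and for filters with three components.

We show that the lack of an ideal merit function is a theorem, and we determine which optimality measures can be exact.

* **Nonexistence (Theorems 1 and 2).** Every continuous merit function that is computed deterministically from finitely many evaluations fails to be exact on some very simple smooth problem. This covers functions that estimate Lipschitz constants, take inner Newton steps, or run a whole solver to a tolerance. A deterministic procedure that always ends up with an exact merit function of this type needs an unbounded number of updates.
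* **The price of reliability (Theorem 3).** A large penalty parameter is known to force short steps. We prove such a trade-off for every merit function that uses data at the current point only and attains certain minima. Continuity is not needed, and a feasibility tolerance is allowed.
* **Optimality measures (Theorem 4).** For a fixed barrier parameter and at least two degrees of freedom, we classify the continuous finite-order measures that are exact on the quasi-central path of every regular problem.

It is easy to defeat a given penalty function by digging a narrow well into the objective at an infeasible point. That argument fails once the merit function may look elsewhere. Indeed, for affine constraints an exact merit function without parameters exists (Remark 1). Our proof shows instead that any candidate must mistake a certain inflection point for a solution.

The closest negative result we know is due to Bertsekas [1]. It shows that exact penalty functions of a prescribed additive form cannot in general be differentiable. We know of no earlier result for merit functions of arbitrary form. Stephens and Baritompa [18] proved that local information cannot certify *global* optimality, whereas our target is only a KKT point. Oracle lower bounds such as [15, 23] concern rates on classes with prescribed constants.

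Several tools are borrowed. Lemma 2 is a resisting-oracle argument in the manner of Nemirovsky and Yudin [15]. The induction in Theorem 2 follows a pattern from identification in the limit [10]. Jarre [14] earlier counted the segments of descent paths for a specific function. Section 6 uses the disc theorem of Palais [16].

Section 2 gives the definitions, and Section 3 constructs the test problems. Nonexistence is proved in Section 4. Section 5 treats step lengths, Section 6 treats optimality measures, and Section 7 lists limitations and open questions. Three auxiliary lemmas are proved in the appendix.

The Euclidean norm is $\|\cdot\|$. For a function $\eta$, we write $\|\eta\|_k$ for the sum of the supremum norms of its derivatives of orders $0,\dots,k$. Smooth means $C^\infty$. A function is *flat* at a point if it vanishes there with all its derivatives. We consider

$$\min f(x)\quad\text{s.t.}\quad h(x)=0,\quad x\ge 0, \tag{1}$$

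with smooth $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$.

## 2. Basic concepts

The KKT conditions of (1) are

$$\nabla f(x)+\nabla h(x)y-z=0,\qquad h(x)=0,\qquad x_iz_i=0\ \ (1\le i\le n),\qquad x,z\ge0 .$$

A merit function acts on points $w=(x,\lambda)\in W=X\times\Lambda$. Here $X$ is the closed or the open nonnegative orthant, and $\lambda$ lists the multipliers that are treated as variables. Thus $\Lambda=\{0\}$ for a primal merit function, and otherwise $\Lambda$ is $\mathbb R^m$, $\mathbb R^m\times\mathbb R^n$, or $\mathbb R^m\times\mathbb R^n_+$. We call $w$ a KKT point if $x$ is one and $\lambda$ lists the corresponding multipliers.

A *query* at $q\in\mathbb R^n$ returns the values and all derivatives of $f$ and $h$ at $q$. A *procedure* chooses each query, and each output, as a function of its input and the previous answers. These functions are arbitrary; they need not be continuous or computable.

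**Definition 1.** Let $\Phi(f,h;w)\in\mathbb R$ be defined for all $(f,h)$ in a class of problems and all $w\in W$.

* $\Phi$ is *finitely evaluated* if some procedure with input $w$ returns $\Phi(f,h;w)$ after finitely many queries, for every problem in the class. No bound on their number is imposed.
* $\Phi$ is *continuous* if $(\tau,w)\mapsto\Phi(f+\tau g,h;w)$ is continuous on $[0,1]\times W$ whenever all the problems $(f+\tau g,h)$, $0\le\tau\le1$, belong to the class.

We will repeatedly use one consequence of finite evaluation. If two problems give the same answers at the points queried for the first, then the procedure makes the same queries and returns the same value for both.

**Definition 2.** $\Phi$ is *exact* on $(f,h)$ if $\Phi(f,h;\cdot)$ attains its minimum on $W$ and each of its local minimizers is a KKT point.

This is a weak requirement. It does not ask $\Phi$ to distinguish minimizers from maximizers, to be differentiable, or to decrease along any particular direction.

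A filter compares points through the pair $(\theta,f)$, where $\theta=\|h\|$. In the form recalled in [19, Sect. 2], a point $x$ is *acceptable* with respect to an earlier point $x_j$ if

$$\max\{\theta(x_j)-\theta(x),\ f(x_j)-f(x)\}>\gamma_{\mathcal F}\,\theta(x_j), \tag{2}$$

where $\gamma_{\mathcal F}>0$ is a small constant that does not depend on the problem.

## 3. The test problems

Fix $n\ge2$ and $m=1$. Let $\mathcal P$ be the class of problems (1) such that

* $h(x)=x_n-1+\eta(x)$ with $\|\eta\|_1<1/2$;
* $\nabla f$ is bounded, and $f(x)\to\infty$ as $\|x\|\to\infty$ within the strip $|x_n-1|\le1/2$.

Since $\partial_nh>1/2$, the set $M(h)=\{x\in\mathbb R^n:h(x)=0\}$ is a smooth graph over the first $n-1$ coordinates. It lies in the interior of the strip. The active constraint gradients are linearly independent at every feasible point, and $|h|$ has no infeasible local minimizer. So neither a failure of constraint qualifications nor local infeasibility can occur in $\mathcal P$.

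**Definition 3.** A problem in $\mathcal P$ is *elementary* if it has exactly one local solution, this solution is positive and satisfies the second-order sufficient conditions, and there is at most one other KKT point.

### 3.1. Objectives

Put

$$a(t)=\sqrt{1+t^2},\qquad p_0(t)=e^{-1/t^2}a(t),\qquad p_0(0)=0 .$$

The function $p_0$ is flat at $0$, and $tp_0'(t)>0$ for $t\ne0$. For each integer $j\ge2$, choose a smooth $p_j$ and a number $t_j\in(0,1/j)$ such that

$$p_j=p_0\ \text{ outside }(0,1/j),\qquad p_j'<0\ \text{ on }(0,t_j),\qquad p_j'>0\ \text{ on }(t_j,\infty),\qquad p_j''(t_j)>0 .$$

To do so, prescribe $p_j'$ on $[0,1/j]$ with these signs and a simple zero at $t_j$, flat at $0$, equal to $p_0'$ near $1/j$, and with integral $p_0(1/j)$.

Thus $0$ is the minimizer of $p_0$ and an inflection point of $p_j$, although the two functions have the same derivatives there. Choose also a smooth $b_j$ with

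$$b_j'\le0,\qquad b_j'(0)<0,\qquad b_j'=0\ \text{ outside }(-t_j/2,t_j/2).$$

Adding a positive multiple of $b_j$ to $p_j$ removes the critical point at $0$. For a function $p$ of one variable, set

$$F[p](x)=p(x_1-1)+\sum_{1<i<n}a(x_i-1).$$

**Lemma 1.** *Let $(f,h)\in\mathcal P$, and suppose that $f=F[p]$ in a neighborhood of $M(h)$. Let $x(t)$ be the point of $M(h)$ with $x_1=1+t$ and $x_i=1$ for $1<i<n$. In each of the following cases the problem is elementary, and all multipliers at its KKT points vanish.*

1. *If $p=p_0+\tau a$ with $\tau>0$, the only KKT point is $x(0)$.*
2. *If $p=p_j$, the KKT points are $x(0)$ and $x(t_j)$.*
3. *If $p=p_j+\tau b_j$ with $\tau>0$, the only KKT point is $x(t_j)$.*

### 3.2. Constraints

The next lemma says that a small perturbation of the constraint prevents countably many procedures from ever solving it exactly.

**Lemma 2.** *Let $(f_i,h^\circ)\in\mathcal P$ for $i\in\mathbb N$. Let $\mathcal A_i$ be procedures defined on $\mathcal P$, with fixed inputs, that may or may not terminate. Let $S$ be a finite set disjoint from $M(h^\circ)$. For every $k\ge1$ and $\delta>0$ there is a smooth $h$ such that*

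1. *$(f_i,h)\in\mathcal P$ for all $i$, $\|h-h^\circ\|_k<\delta$, and $h-h^\circ$ is flat on $S$;*
2. *no $\mathcal A_i$, run on $(f_i,h)$, queries a point of $M(h)$.*

Both lemmas are proved in the appendix.

## 4. Nonexistence of an exact merit function

The following proposition contains the main argument. The set $S$ and the procedure $\mathcal A$ are needed only for Theorem 2.

**Proposition 1.** *Let $\Phi$ be continuous and finitely evaluated on $\mathcal P$, and let $\mathcal A$ be any procedure on $\mathcal P$. Let $(f^\circ,h^\circ)\in\mathcal P$, and let $S$ be a finite set disjoint from $M(h^\circ)$. For every $k\ge1$ and $\delta>0$ there is an elementary problem $(f,h)$ such that*

1. *$\|h-h^\circ\|_k<\delta$, and $f-f^\circ$ and $h-h^\circ$ are flat on $S$;*
2. *$\mathcal A$, run on $(f,h)$, queries no point of $M(h)$;*
3. *$\Phi$ is not exact on $(f,h)$.*

*Proof.* We fix a countable family of objectives, then choose the constraint, and finally show that $\Phi$ fails for one member of the family.

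**1. The objectives.** Choose a smooth $\zeta$ that equals $1$ near $S$ and has compact support disjoint from $M(h^\circ)$. Put

$$f[p]=\zeta f^\circ+(1-\zeta)F[p],$$

$$g_j(x)=f[p_j](x)-f[p_0](x)=(1-\zeta(x))\,(p_j-p_0)(x_1-1).$$

Let $\mathcal X$ be a countable set of smooth, compactly supported functions that contains $0$ and has the following property. For each finite set $Q$ and each closed set $M$ disjoint from it, some $\chi\in\mathcal X$ equals $1$ near $Q$ and has support disjoint from $M$. Cutoff functions for finite unions of rational balls give such a set.

Let $\mathcal G$ consist of the functions

$$f[p_j+\tau b_j]\qquad\text{and}\qquad f[p_0+\tau a]+\chi g_j ,$$

where $j\ge2$, $\chi\in\mathcal X$, and $\tau\in[0,1]$ is rational. This family is countable. Its members satisfy the conditions on objectives in $\mathcal P$ and equal $f^\circ$ near $S$.

**2. The constraint.** Let $W_0$ be a countable dense subset of $W$. Decrease $\delta$ so that $|h^\circ|>\delta$ on the support of $\zeta$. Apply Lemma 2 to the following runs: for each $f\in\mathcal G$, the run of $\mathcal A$ and the evaluations of $\Phi$ at all points of $W_0$.

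We obtain a constraint $h$ for which none of these runs queries a point of $M(h)$. Moreover, $f[p]=F[p]$ near $M(h)$. Assertions 1 and 2 now hold for every $f\in\mathcal G$.

Suppose, for a contradiction, that $\Phi$ is exact on every elementary problem $(f,h)$ with $f\in\mathcal G$. We drop $h$ from the notation and write $\bar w=(x(0),0)$.

**3. Changes off the feasible set do not move the minimizer.** Let $\chi\in\mathcal X$ have support disjoint from $M(h)$, and let $j\ge2$. For rational $\tau\in(0,1]$, Lemma 1 shows that the problem with objective $f[p_0+\tau a]+\chi g_j$ is elementary, with $\bar w$ as its only KKT point. By exactness, $\bar w$ is the global minimizer of $\Phi$ for this objective. Letting $\tau\to0$ gives

$$\Phi(f[p_0]+\chi g_j;\,w)\ \ge\ \Phi(f[p_0]+\chi g_j;\,\bar w)\qquad\text{for all }w\in W. \tag{3}$$

**4. The evaluation at $\bar w$ misses the inflection.** Let $v=\Phi(f[p_0];\bar w)$, and let $Q$ be the finite set of points queried in this evaluation. These points may be feasible.

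Fix $j$ so large that no $q\in Q$ satisfies $0<q_1-1\le1/j$. Then $g_j$ is flat on $Q$, and so is $\chi g_j$ for every $\chi\in\mathcal X$. Hence

$$\Phi(f[p_j];\bar w)=v\qquad\text{and}\qquad\Phi(f[p_0]+\chi g_j;\bar w)=v\quad\text{for all }\chi\in\mathcal X. \tag{4}$$

**5. The inflection point is a global minimizer of $\Phi$.** Let $w\in W_0$, and let $Q'$ be the finite set queried in evaluating $\Phi(f[p_j];w)$. By step 2, $Q'$ is disjoint from $M(h)$. Choose $\chi\in\mathcal X$ equal to $1$ near $Q'$ and with support disjoint from $M(h)$.

The objectives $f[p_j]$ and $f[p_0]+\chi g_j$ agree near $Q'$. Therefore, by (3) and (4),

$$\Phi(f[p_j];w)=\Phi(f[p_0]+\chi g_j;w)\ \ge\ v=\Phi(f[p_j];\bar w).$$

By continuity, $\Phi(f[p_j];\cdot)\ge v$ on all of $W$.

**6. Removing the inflection leaves a spurious minimizer.** Let

$$N=\{w\in W:\|w-\bar w\|\le t_j/2\},\qquad \Sigma=\{w\in W:\|w-\bar w\|=t_j/2\}.$$

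These sets are compact even if $X$ is open, since all components of $x(0)$ exceed $1/2$ and $t_j/2<1/4$.

By Lemma 1, the problem with objective $f[p_j]$ is elementary and has no KKT point on $\Sigma$. By exactness, no point of $\Sigma$ minimizes $\Phi(f[p_j];\cdot)$. With step 5 this yields

$$\min_{w\in\Sigma}\Phi(f[p_j];w)>\Phi(f[p_j];\bar w).$$

By continuity and compactness, the strict inequality persists for the objective $f[p_j+\tau b_j]$ when $\tau>0$ is small and rational. A minimizer of $\Phi(f[p_j+\tau b_j];\cdot)$ over $N$ then lies outside $\Sigma$, so it is a local minimizer on $W$.

But this problem is elementary, and its only KKT point has $x_1=1+t_j$ and lies outside $N$. This contradicts exactness. □

Taking $S=\emptyset$, $h^\circ(x)=x_n-1$, and $f^\circ=F[a]$ gives the main result.

**Theorem 1.** *Let $n\ge2$, and let $\Phi$ be continuous and finitely evaluated on $\mathcal P$. For every $k\ge1$ and $\delta>0$ there is an elementary problem with $\|\eta\|_k<\delta$ on which $\Phi$ either does not attain its minimum or has a local minimizer that is not a KKT point.*

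In particular, a merit function of this type with compact level sets has a spurious local minimizer on some elementary problem.

*Remark 1.* Three features of the theorem are indispensable.

* *Nonlinearity.* If $h$ is affine, one query determines the feasible polyhedron. Let $\pi$ be the projection onto it. Then $f(\pi(x))+\|x-\pi(x)\|$ is continuous and finitely evaluated. It is exact on the closed orthant whenever (1) has a solution.
* *Finite evaluation.* On $\mathcal P$, let $\pi$ be the projection onto $M(h)$ along the last coordinate. Then $f(\pi(x))+|h(x)|$ is continuous and exact on the closed orthant.
* *Continuity.* The function equal to $\arctan f$ where $h=0$, and to $2+|h|$ elsewhere, needs one query and is exact on the closed orthant for all of $\mathcal P$. Section 5 shows what such functions cost.

Practical methods revise their merit function as they learn about the problem. To model this, define a *scheme* as a procedure that may query forever and that from time to time names a continuous, finitely evaluated merit function on $\mathcal P$. The functions named need not belong to any parametric family. A scheme *succeeds* on a problem if it names a merit function at least once and only finitely often, and the last one named is exact on that problem.

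**Theorem 2.** *Suppose that a scheme succeeds on every elementary problem. Then for every $r$ there is an elementary problem on which it names a merit function at least $r$ times.*

*Proof.* We prove by induction that there is such a problem on which, in addition, the scheme queries no zero of the constraint.

For $r=1$, apply Proposition 1 with $\Phi=0$, $S=\emptyset$, and the scheme as $\mathcal A$.

Let $(f^\circ,h^\circ)$ have the property for $r$. Let $\Phi$ be the $r$-th function named, and let $S$ be the finite set of points queried until then. Proposition 1 gives an elementary problem with the same answers on $S$, on which the scheme queries no zero of the constraint and $\Phi$ is not exact. On this problem the scheme again names $\Phi$ in $r$-th place. Since it succeeds, it must later name another function. □

*Remark 2.* Successful schemes exist. On an elementary problem, $f+\rho|h|$ is exact once $\rho>2\sup\|\nabla f\|$, because it then decreases strictly as $x_n$ moves towards $M(h)$. Query a dense sequence of points $q$, and double $\rho$ as long as $\rho\le4\|\nabla f(q)\|$. This scheme succeeds. So the classical guarantee of finitely many updates cannot be improved to a bounded number by any design of the merit function.

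## 5. The price of reliability

One may try to escape Theorem 1 by giving up continuity, accepting a tolerance, or assuming a bound on $\nabla f$. We now quantify the cost for merit functions that use data at the current point only. Bounds play no role here, and we consider

$$\min_{x\in\mathbb R^2} f(x)\quad\text{s.t.}\quad h(x)=\|x\|^2-1=0 . \tag{5}$$

Let $W=\mathbb R^2\times\Lambda$. We call $\Phi(f;w)$ *pointwise* if its value at $w=(x,\lambda)$ is the same for any two objectives that agree near $x$. For a unit vector $c$, put $f_c(x)=c^Tx$. The solution of (5) for this objective is $-c$.

**Definition 4.** Let $\epsilon\ge0$ and $1\le G\le\infty$. We call $\Phi$ *$(\epsilon,G)$-reliable* if the following holds for every smooth $f$ with $\sup\|\nabla f\|\le G$. Each $w\in W$ can be joined to a point with $|h|\le\epsilon$ by a continuous path on which $\Phi(f;\cdot)\le\Phi(f;w)$.

Reliability only excludes infeasible traps; it says nothing about optimality. For finite $G$, the penalty function

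$$f(x)+G\,\big|\|x\|-1\big| \tag{6}$$

is $(0,G)$-reliable, as radial paths show.

**Assumption 1.** For each $R>1$, the function $(c,w)\mapsto\Phi(f_c;w)$ attains its minimum on $\{\|c\|=1,\ \|x\|=R\}$.

This holds if the function is lower semicontinuous and $\lambda$ is bounded on its level sets in that region.

We allow all steps that satisfy a damped linearization of the constraint:

$$x_{k+1}=x_k+s_k,\qquad \nabla h(x_k)^Ts_k=-\sigma_kh(x_k),\qquad 0\le\sigma_k\le1. \tag{7}$$

The tangential components and the multiplier updates are arbitrary. This includes the class of Wächter and Biegler [21] and composite steps with separate normal and tangential step sizes, as in [19].

**Theorem 3.** *Let $\Phi$ be pointwise and $(\epsilon,G)$-reliable, and let Assumption 1 hold. Suppose that $0<\kappa\le1/200$, where $\kappa=\epsilon+1/G$. Then there are a unit vector $c$ and a point $w_0$, with*

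$$2\kappa\le h(x_0)\le40\kappa,\qquad |c^Tx_0|\le9\kappa,$$

*that have the following property. Let $\{w_k\}$ be an infinite sequence satisfying (7), and let $p\ge1$. Suppose that among any $p$ consecutive iterates with $k\ge1$, at least one satisfies $\Phi(f_c;w_k)<\Phi(f_c;w_0)$. Then $\|x_K+c\|\le1/3$ implies*

$$K\ \ge\ \tfrac15\,(2\kappa)^{-1/2^{p}} .$$

*Proof.* **1. The starting point.** Let $v$ be the minimum in Assumption 1 for $R=1+10\kappa$, attained at $(\hat c,\hat w)$. Choose a unit vector $c$ orthogonal to $\hat x$.

Let $B$ be the closed disc of radius $9\kappa$ about $\hat x$. On $B$ we have $1+\kappa\le\|x\|\le1+19\kappa$, and therefore

$$\epsilon<2\kappa\le h(x)\le40\kappa,\qquad |c^Tx|\le9\kappa .$$

Choose a smooth $\chi$ with values in $[0,1]$, equal to $1$ near $\hat x$, supported in the interior of $B$, and with $\|\nabla\chi\|\le2/(9\kappa)$. Put $\tilde f=f_c+\chi\,(f_{\hat c}-f_c)$. Since $|f_{\hat c}-f_c|\le4$ on $B$,

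$$\|\nabla\tilde f\|\le1+\frac{8}{9\kappa}\le\frac1\kappa\le G .$$

Apply reliability to $\tilde f$ and $\hat w$. The resulting path must leave $B$, so it contains a point $w_0$ with $x_0\in\partial B$. Since $\Phi$ is pointwise,

$$\Phi(f_c;w_0)=\Phi(\tilde f;w_0)\le\Phi(\tilde f;\hat w)=\Phi(f_{\hat c};\hat w)=v .$$

**2. Confinement.** Suppose that $\|x\|\ge R$. Every path from $w$ to a point with $|h|\le\epsilon$ meets $\{\|x\|=R\}$. Reliability for $f_c$ therefore gives $\Phi(f_c;w)\ge v$. Consequently,

$$\Phi(f_c;w)<\Phi(f_c;w_0)\quad\Longrightarrow\quad h(x)<R^2-1\le40\kappa. \tag{8}$$

**3. Step lengths.** Write $h_k=h(x_k)$. By (7),

$$h_{k+1}=(1-\sigma_k)h_k+\|s_k\|^2 .$$

Hence $h_k\ge0$ and $\|s_k\|^2\le h_{k+1}$ for all $k$. From $\|x_k\|\le\|x_{k+1}\|+\|s_k\|$ we obtain, whenever $h_{k+1}\le1$,

$$h_k\le2h_{k+1}+2\sqrt{h_{k+1}(1+h_{k+1})}\le5\sqrt{h_{k+1}} .$$

Equivalently, $h_k/25\le\sqrt{h_{k+1}/25}$.

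Put $d=5(2\kappa)^{1/2^p}$, and suppose first that $d\le1$. By (8), for every $k\ge1$ one of $h_k,\dots,h_{k+p-1}$ is at most $25\cdot2\kappa$. Applying the preceding inequality at most $p-1$ times gives

$$h_k\le25\,(2\kappa)^{1/2^{p-1}}=d^2 ,$$

and all intermediate bounds are at most $d^2\le1$. Thus every step has length at most $d$.

Finally, $\|x_0+c\|^2\ge2-18\kappa>(4/3)^2$. The iterates must travel a distance greater than $1$, so $K\ge1/d$. If $d>1$, the same conclusion follows from $K\ge1$. □

The case $p=1$ covers strictly monotone methods and nonmonotone rules of the type in [11], and gives $K=\Omega(\min\{G,1/\epsilon\}^{1/2})$. Larger $p$ covers watchdog strategies [4] that use steps (7). For each fixed $p$ the bound remains a power of $1/\kappa$.

*Remark 3.* For $p=1$, finite $G$, and the starting points of the theorem, the exponent $1/2$ is attained by the penalty function (6). Move towards $-c$ along the circle $\|x\|=\|x_0\|$ by chords of length $\sqrt{h_0}\ge\sqrt{2\kappa}$. These steps satisfy (7) with $\sigma_k=1$ and decrease (6). They come within distance $1/3$ of $-c$ after $O(\kappa^{-1/2})$ iterations.

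For comparison, a filter accepts full steps from the same starting points.

**Proposition 2.** *Let $c$ and $x_0$ be as in Theorem 3, with $\kappa$ sufficiently small, and let $\gamma_{\mathcal F}<1/3$. The full-step SQP iterates with the identity as Hessian approximation converge R-quadratically to $-c$. Each of them is acceptable in the sense of (2) with respect to all earlier ones.*

*Proof.* At a point $x$, put

$$u=\frac{x}{\|x\|},\qquad \gamma=-c^Tu,\qquad \nu=\sqrt{1-\gamma^2},\qquad \varrho=\frac{\|x\|^2+1}{2\|x\|}\ge1 .$$

The next iterate is $x_+=(\varrho-\gamma)u-c$. Direct calculation gives

$$h_+=\varrho^2-1+\nu^2=\frac{h^2}{4(1+h)}+\nu^2,\qquad f_+=-\varrho\gamma-\nu^2,\qquad \nu_+\le(\varrho-\gamma)\nu .$$

If $\gamma\ge0$, then $f_+\le-1$, so $\gamma_+>0$. Also $\varrho-\gamma\le\varrho^2-\gamma^2=h_+$, and therefore $\nu_+^2\le h_+^3$.

As $\kappa\to0$ we have $(h_0,f_0)\to(0,0)$, $(h_1,f_1)\to(1,-1)$, and $h_2\to5/8$. Thus, for small $\kappa$ and all $k\ge2$,

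$$f_k\le-1,\qquad h_{k+1}\le h_k^2/4+h_k^3 .$$

It follows that $h_{k+1}\le\frac23h_k$ for all $k\ge1$ and that $h_k\to0$ quadratically. Since $\gamma_k>0$ and $\nu_k^2\le h_k^3$ for $k\ge2$, we have $\|x_k+c\|=O(h_k)$.

The decrease of $h$ gives (2) for $j\ge1$. For $j=0$, it follows from $f_0-f_k>1/2>\gamma_{\mathcal F}h_0$. □

## 6. Optimality measures for interior-point filters

A filter does not weigh feasibility against optimality, but it still needs a measure of optimality. We now determine which measures are exact without a nonsingularity assumption.

Fix $\mu>0$, let $\Omega$ be the open positive orthant, and write

$$\varphi(x)=f(x)-\mu\sum_{i=1}^n\log x_i$$

for the barrier objective. The quasi-central path at $\mu$ is defined by $h(x)=0$ and $x_iz_i=\mu$ for all $i$. We identify it with $M=\{x\in\Omega:h(x)=0\}$. Its *central points* are the critical points of $\varphi$ on $M$.

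Feasibility and centrality measures vanish on $M$, whether they form one filter component or two. Progress along $M$ is therefore judged by the optimality measure alone.

In this section a problem is *regular* if $f$ and $h$ are smooth on $\Omega$, the set $M$ is nonempty and compact, and $\nabla h$ has full rank on $M$. Fix $k\ge1$. A *jet* consists of a point $x\in\Omega$ and the derivatives of orders $0,\dots,k$ of $(\varphi,h)$ at $x$, where $h(x)=0$ and $\nabla h(x)$ has full rank. An *optimality measure* is a continuous function $\psi$ of the jet. It may involve $z_i=\mu/x_i$ and any continuous multiplier estimate, such as the least-squares one.

**Theorem 4.** *Let $1\le m\le n-2$. For an optimality measure $\psi$ the following are equivalent.*

1. *On every regular problem, each global minimizer of $\varphi$ on $M$ minimizes $\psi$ on $M$, and each local minimizer of $\psi$ on $M$ is a central point.*
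2. *There is a continuous, strictly increasing $g:\mathbb R\to\mathbb R$ such that $\psi=g(\varphi(x))$ for every jet.*

The proof uses the following consequence of the disc theorem.

**Lemma 3.** *Let $U\subset\mathbb R^n$ be open and connected, and let $\xi,\tilde\xi\in U$. Let $H$ and $\tilde H$ be smooth maps into $\mathbb R^l$, $l<n$, with surjective derivatives at $\xi$ and $\tilde\xi$, respectively, and with $H(\xi)=\tilde H(\tilde\xi)$. Then there is a diffeomorphism $T$ of $\mathbb R^n$, equal to the identity outside a compact subset of $U$, such that $T(\tilde\xi)=\xi$ and $H\circ T=\tilde H$ near $\tilde\xi$.*

*Proof of Theorem 4.* Clearly 2 implies 1. Assume 1.

For $b\in\Omega$ and small $r>0$, let $h_{b,r}$ have the components $\|x-b\|^2-r^2$ and $x_i-b_i$ for $n-m+2\le i\le n$. Its zero set is a sphere of dimension $n-m$ in $\Omega$. Composing a regular problem with a diffeomorphism that is compactly supported in $\Omega$ gives another regular problem, and central points correspond. By Lemma 3 applied to $h_{b,r}$, every jet occurs in a regular problem.

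**1. The measure does not depend on derivatives.** Let $J$ and $\tilde J$ be noncentral jets at the same point $x$, with the same value of $\varphi$. Suppose that $\psi(\tilde J)<\psi(J)$.

Take a regular problem with jet $J$ at $x$. Choose a closed ball $B\subset\Omega$ about $x$ so small that $M\cap B$ contains no central point and $\psi>\psi(\tilde J)$ on $M\cap B$.

At a noncentral point, the map $(\varphi,h)$ into $\mathbb R^{m+1}$ has a surjective derivative, and $m+1<n$. Lemma 3 therefore gives a diffeomorphism $T$, supported in the interior of $B$, such that $(\varphi\circ T,h\circ T)$ has jet $\tilde J$ at $x$.

The new problem has no central point in $B$ and is unchanged near $\partial B$. So the minimum of $\psi$ over its feasible points in $B$ is attained in the interior of $B$. This is a noncentral local minimizer, a contradiction.

By symmetry, $\psi(J)=\psi(\tilde J)$. Noncentral jets are dense among the jets with given $x$ and $\varphi(x)$. Hence $\psi=\Gamma(x,\varphi(x))$ for a continuous function $\Gamma$.

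**2. The measure does not depend on $x$.** Suppose that $\Gamma(\xi,t)<\Gamma(b,t)$. Consider the problem with $h=h_{b,r}$ and $\varphi(x)=t+x_1-b_1$. Its central points are $b\pm re_1$, where $e_i$ is the $i$-th unit vector. For small $r$ they differ from $\xi$, and

$$\Gamma(\xi,t)<\Gamma(b\pm re_1,\,t\pm r).$$

By Lemma 3 with $l=0$, there is a diffeomorphism $T$, compactly supported in $\Omega\setminus\{b\pm re_1\}$, with $T(\xi)=b+re_2$. The composed problem has the same central points, with the same values of $\varphi$. The point $\xi$ is now feasible and has objective value $t$. So no global minimizer of $\psi$ on the feasible set is central, a contradiction. Thus $\psi=g(\varphi(x))$ with $g$ continuous.

**3. Monotonicity.** Given $s<t$, take an affine $\varphi$ with range $[s,t]$ on a sphere. The first part of assertion 1 gives $g(s)\le g(t)$, so $g$ is nondecreasing. If $g(s)=g(t)$, then $\psi$ would be constant on this sphere, contradicting the second part. □

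*Remark 4.* With least-squares multipliers, the measure of [19] equals $\mu+\|P\nabla\varphi\|^2$ on $M$, where $P$ is the projector onto the tangent space. It is minimal at all central points and is not a function of $\varphi$. By Theorem 4 it has noncentral local minimizers on some regular problems. The uniform nonsingularity assumption in [19] keeps the iterates away from such points. Splitting feasibility and centrality into separate filter components does not remove them.

The barrier objective used in [22] has the required form. So does the barrier analogue of the Lagrangian used in [20]. Objective-based measures with a varying $\mu$ were proposed in [17]; Theorem 4 concerns fixed $\mu$.

## 7. Concluding remarks

With nonlinear equality constraints, no continuous, finitely evaluated merit function is exact on all smooth problems. A method must use prior information about the problem, revise its merit function an unbounded number of times, or use an acceptance mechanism outside this class, such as a filter.

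The results have definite limits. Theorems 1 and 2 concern deterministic evaluation and $C^\infty$ data. With our oracle they cannot hold for analytic data, since one query would determine the problem. Theorem 3 concerns a fixed pointwise merit function. It does not assert that filters are faster than methods that update a penalty parameter.

Three questions remain open:

* Does Theorem 1 hold for analytic data when queries return derivatives of bounded order?
* Does it hold if $\Phi$ need only be approximable to any accuracy by finitely many queries?
* Does it hold for problems with inequality constraints only? There the feasible set has interior points, so it cannot be hidden as in Lemma 2.

## Appendix

### Proof of Lemma 1

At a feasible point, $x_n>1/2$, $\partial_nf=0$, and $\partial_nh>1/2$. The KKT conditions therefore force $z_n=0$ and $y=0$, and then $z_i=\partial_iF[p]$ for $i<n$.

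In all three cases $p'(-1)<0$, and also $a'(-1)<0$. So $x_i=0$ would give $z_i<0$. Hence $x>0$ and $z=0$, and the KKT points are the points $x(t)$ with $t>-1$ and $p'(t)=0$.

The zeros of $p'$ are $0$ in case 1, $0$ and $t_j$ in case 2, and $t_j$ in case 3. In case 2 the point $x(0)$ is not a local solution, because $p_j$ decreases on $(0,t_j)$. At each remaining point $p''>0$. There $\nabla^2F[p]$ is positive definite on the tangent space of the graph $M(h)$, so the second-order sufficient conditions hold. □

### Proof of Lemma 2

Decrease $\delta$ so that every smooth $h$ with $\|h-h^\circ\|_k<\delta$ is a constraint of the class $\mathcal P$. Enumerate the pairs $(i,l)$, $l\ge1$, so that $(i,l)$ precedes $(i,l+1)$.

We construct smooth functions $h_\nu$ and increasing finite sets $S_\nu$, starting from $h_0=h^\circ$ and $S_0=S$. They will have two properties:

* $h_\nu$ has no zero in $S_\nu$;
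* for each of the first $\nu$ pairs $(i,l)$, the $l$-th query of $\mathcal A_i$ on $(f_i,h_\nu)$, if there is one, lies in $S_\nu$.

Let $(i,l)$ be the next pair. If $\mathcal A_i$ makes no $l$-th query on $(f_i,h_\nu)$, change nothing. Otherwise let $q$ be that query and put $S_{\nu+1}=S_\nu\cup\{q\}$.

If $h_\nu(q)\ne0$, put $h_{\nu+1}=h_\nu$. If $h_\nu(q)=0$, then $q\notin S_\nu$. In that case put $h_{\nu+1}=h_\nu+\beta_\nu$, where $\beta_\nu$ is smooth and compactly supported, vanishes near $S_\nu$, and satisfies

$$\beta_\nu(q)\ne0,\qquad \|\beta_\nu\|_{k+\nu}\le2^{-\nu-2}\delta .$$

The answers on $S_\nu$ do not change. So neither the queries already treated nor the query $q$ change, and both properties are preserved.

The functions $h_\nu-h^\circ$ converge uniformly with all their derivatives. The limit $h$ of $h_\nu$ is smooth and satisfies $\|h-h^\circ\|_k<\delta$. Moreover, $h-h_\nu$ is flat on $S_\nu$ for every $\nu$.

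By induction on $l$, the $l$-th query of $\mathcal A_i$ on $(f_i,h)$ is the one recorded for the pair $(i,l)$. It lies in some $S_\nu$, where $h=h_\nu\ne0$. □

### Proof of Lemma 3

Complete $H$ and $\tilde H$ to local coordinate systems $(H,E)$ at $\xi$ and $(\tilde H,\tilde E)$ at $\tilde\xi$, with $E(\xi)=\tilde E(\tilde\xi)=0$. The local diffeomorphism

$$T_0=(H,E)^{-1}\circ(\tilde H,\tilde E)$$

maps $\tilde\xi$ to $\xi$ and satisfies $H\circ T_0=\tilde H$. Since $l<n$, we can make $T_0$ preserve orientation by changing the sign of one component of $\tilde E$ if necessary.

The disc theorem [16] states that any two equally oriented smooth embeddings of a closed $n$-ball into a connected oriented $n$-manifold differ by a compactly supported diffeomorphism of that manifold. Apply it in $U$ to the inclusion of a small ball about $\tilde\xi$ and to the restriction of $T_0$ to that ball. Extending the result by the identity gives $T$. □
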